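\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm, fullpage, enumerate, titlesec}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\titleformat*{\paragraph}{\scshape}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\avar}{aVar}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\title{Local Projections vs.\ VARs at a Unit Root: \\ A Short Proof of the Bias-Variance Trade-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the proposition of \citet{Li2024} on the asymptotic bias and variance of Local Projection (LP) and Vector Autoregression (VAR) impulse response estimators in a locally mis-specified unit-root model. One regression lemma covers both estimators, and neither a functional central limit theorem nor the delta method is needed. To first order, the LP error is a sum of asymptotically independent sample covariances of the shocks, and the VAR error is the same sum cut off after one lag, plus a constant. For mutually independent shocks, the argument requires only finite variances.
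\end{abstract}

\section{Introduction}
\label{sec:intro}

Impulse responses can be estimated directly, by local projection \citep[LP;][]{Jorda2005}, or by iterating a fitted Vector Autoregression \citep[VAR;][]{Sims1980}. \citet*{Li2024}, henceforth LPW, document that the choice involves a bias-variance trade-off. Their theoretical result, Proposition 1, quantifies the trade-off in a unit-root model that is within $T^{-1/2}$ of a VAR(1), where $T$ is the sample size. The limits are normal and the formulas are short. The proof, however, takes six lemmas, including weak convergence of the regressor moment matrix to a functional of Brownian motion, and then a Kronecker-product Jacobian calculation. How much of this does the result require?

In this paper we derive the whole proposition, for all horizons and parameter values, from one lemma. Three observations account for the savings.

\begin{enumerate}[1.]
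\item The limit distribution of the regressor moment matrix is not needed. It is enough that the integrated regressor has a large root mean square. A root mean square is at least the absolute value of the mean, and the mean is linear in the shocks, so the classical central limit theorem supplies the bound.

\item Once the integrated regressor is divided by its own root mean square, the moment matrix tends to the identity. Regression coefficients are then sample averages to first order. This treats the LP regression and both VAR equations at once.

\item Up to a negligible error, the fitted VAR matrix is triangular with a one on the diagonal. Its impulse response is a geometric sum, so there is nothing to differentiate.
\end{enumerate}

\paragraph{Literature.}
The model, the estimators, and the result are those of LPW, who build on \citet{Schorfheide2005}. Theirs is the only earlier proof for this model that we know of. We keep from it the second-moment bounds on cross products, the use of a martingale central limit theorem, and the Frisch-Waugh identity between the two estimators on impact.

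\citet{MontielOlea2024} expand both estimators in a much larger class of locally mis-specified models, but they assume stationarity. \citet{MontielOlea2021} allow unit roots in their analysis of LP in correctly specified VARs, and our equation \eqref{eq:iterate} is the analogue of their equation (4). \citet{Guo2026} allow both unit roots and local mis-specification in a study of overidentified LPs. Their uniform theory takes non-degeneracy of the scaled regressors as an assumption, whereas here it has to be proved.

The individual tools that we use are standard. The asymptotic separation of stationary and integrated regressors is established in general by \citet{Sims1990} using functional limit theory, and our lemma is an elementary proof of the case needed here. We also use the decomposition of \citet{Beveridge1981}, normalization by an observed sum of squares \citep[e.g.,][]{Lai1982}, and the normal limit of the mean of a random walk \citep[e.g.,][Chapter 17]{Hamilton1994}. Our contribution is to show that these tools suffice.

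\paragraph{Outline.}
Section \ref{sec:biasvar} states the result and the expansions behind it. Section \ref{sec:conclusion} concludes. Appendix \ref{app:proofs} gives the complete proof.

\section{The bias-variance trade-off}
\label{sec:biasvar}

\subsection{Set-up and result}

\paragraph{Model.}
Let $\varepsilon_t=(x_t,v_t)'$, $t\in\mathbb{Z}$, be i.i.d.\ with mean zero and variance matrix $\diag(1,\sigma_2^2)$. LPW denote the two shocks by $\varepsilon_{1,t}$ and $\varepsilon_{2,t}$. Starting from $y_0=0$, the outcome evolves as
\begin{equation}
y_t=y_{t-1}+x_t+\tau x_{t-1}+a_Tx_{t-2}+v_t,\qquad a_T\equiv\alpha/\sqrt{T}. \label{eq:dgp}
\end{equation}
The data are $w_t\equiv(x_t,y_t)'$ for $t=1,\dots,T$. The response of $y_{t+h}$ to $x_t$ is
\[
\theta_{h,T}\equiv\theta_h+a_T\ind(h\geq2),\qquad\text{where}\quad\theta_h\equiv1+\tau\ind(h\geq1).
\]

\paragraph{Estimators.}
Both estimators use one lag of the data.\footnote{They may be defined arbitrarily when the regressors are collinear. Lemma \ref{lem:ols} shows that the probability of this event tends to zero.}

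\begin{enumerate}[1.]
\item \textbf{LP.} $\hat\beta_h$ is the coefficient on $x_t$ in the OLS regression of $y_{t+h}$ on $(x_t,x_{t-1},y_{t-1})$ over $t=2,\dots,T-h$.

\item \textbf{VAR.} Let $\hat A$ be the coefficient matrix and $\hat\Sigma$ the residual second-moment matrix from the OLS regression of $w_t$ on $w_{t-1}$ over $t=2,\dots,T$. The response to the first Cholesky shock, scaled to move $x_t$ by one unit, is
\[
\hat\delta_h\equiv(0,1)\,\hat A^h\,(1,\hat\kappa)',\qquad\hat\kappa\equiv\hat\Sigma_{21}/\hat\Sigma_{11}.
\]
\end{enumerate}

\paragraph{Trade-off.}
The only higher moment that matters is $m\equiv E(x_t^2v_t^2)$. It equals $\sigma_2^2$ when the two shocks are independent of each other.

\begin{prop}
\label{prop:main}
Let the data be generated by \eqref{eq:dgp} with $\tau,\alpha\in\mathbb{R}$, $\sigma_2>0$, and $m<\infty$. For each fixed $h\geq0$, as $T\to\infty$,
\begin{align*}
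\sqrt{T}(\hat\beta_h-\theta_{h,T})&\dto N\big(0,\;\avar_{\mathrm{LP},h}\big),\\
\sqrt{T}(\hat\delta_h-\theta_{h,T})&\dto N\big({-\alpha}\ind(h\geq2),\;\avar_{\mathrm{VAR},h}\big),
\end{align*}
where
\begin{align*}
\avar_{\mathrm{LP},h}&\equiv\lbrace1+(h-1)(1+\tau)^2\rbrace\ind(h\geq1)+h\sigma_2^2+m,\\
\avar_{\mathrm{VAR},h}&\equiv\begin{cases}\avar_{\mathrm{LP},h}&\text{if }h\leq1,\\(1+\tau)^2+\sigma_2^2+m&\text{if }h\geq2.\end{cases}
\end{align*}
\end{prop}

\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

Setting $m=\sigma_2^2$ gives exactly the conclusions of LPW's Proposition 1. They assume finite fourth moments, which imply $m<\infty$, and their proof uses $m=\sigma_2^2$ when it evaluates $\var(x_tv_t)$. We keep $m$ explicit because that equality can fail if the shocks are merely uncorrelated.\footnote{If $x_t$ is standard normal and $v_t$ equals $\sigma_2x_t$ times an independent fair sign, then $m=3\sigma_2^2$.} The value of $m$ affects neither the biases nor the difference between the variances. For mutually independent shocks, no moments beyond the second are needed.

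\subsection{The VAR error is a truncated LP error}

The proof expresses both estimators in terms of the scaled sample covariances
\[
S_\ell\equiv\frac{1}{\sqrt{T}}\sum_{t=1}^Tx_{t-\ell}\,x_t\quad(\ell\geq1),\qquad
R_\ell\equiv\frac{1}{\sqrt{T}}\sum_{t=1}^Tx_{t-\ell}\,v_t\quad(\ell\geq0).
\]
We show that
\begin{align}
\sqrt{T}(\hat\beta_h-\theta_{h,T})&=R_0+\sum_{\ell=1}^{h}(\theta_{h-\ell}S_\ell+R_\ell)+o_p(1),\label{eq:lp}\\
\sqrt{T}(\hat\delta_h-\theta_{h,T})&=R_0+\sum_{\ell=1}^{\min\lbrace h,1\rbrace}(\theta_{h-\ell}S_\ell+R_\ell)-\alpha\ind(h\geq2)+o_p(1),\label{eq:var}
\end{align}
where empty sums are zero, and that
\begin{equation}
(R_0,S_1,R_1,\dots,S_h,R_h)'\dto N\big(0,\diag(m,1,\sigma_2^2,\dots,1,\sigma_2^2)\big).\label{eq:clt}
\end{equation}
The trade-off can be read from these formulas. For $h\leq1$ the two expansions coincide. For $h\geq2$ the VAR ignores the sample covariances at lags $2,\dots,h$. It thereby saves the variance $\sum_{\ell=2}^h(\theta_{h-\ell}^2+\sigma_2^2)$, but it misses the increment $a_T$ in the true response at horizon 2.

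\section{Conclusion}
\label{sec:conclusion}

In the model of LPW, the first-order behavior of both estimators is governed by finitely many sample covariances of the shocks. The unit root enters the argument through a lower bound on the size of one regressor, and the sample mean of that regressor provides the bound. Like the original result, ours concerns a fixed horizon and an exact unit root. We have not investigated whether uniform results over horizons and persistence admit a similarly short treatment.

\appendix

\section{Proofs}
\label{app:proofs}

We use two textbook central limit theorems.

\begin{enumerate}[(i)]
\item If $\eta_i$ are i.i.d.\ with mean zero and variance $\omega^2\in(0,\infty)$, and constants $c_{T,i}\in[0,1]$ satisfy $T^{-1}\sum_{i=1}^Tc_{T,i}^2\to\bar c>0$, then $T^{-1/2}\sum_{i=1}^Tc_{T,i}\eta_i\dto N(0,\bar c\,\omega^2)$. This is Lindeberg's theorem \citep[Theorem 27.2]{Billingsley1995}, whose condition holds because $E[\eta_1^2\ind(|\eta_1|>\epsilon\sqrt{T})]\to0$ for all $\epsilon>0$.

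\item If $\xi_t$ is a stationary ergodic martingale difference sequence with finite variance matrix $V$, then $T^{-1/2}\sum_{t=1}^T\xi_t\dto N(0,V)$ \citep[with the Cram\'{e}r-Wold device]{Billingsley1961}.
\end{enumerate}

Note also that a product of two different shocks, meaning $x_tx_{t+\ell}$ with $\ell\neq0$ or $x_tv_{t+\ell}$ with any $\ell$, has conditional mean zero given the shocks dated before $\max\lbrace t,t+\ell\rbrace$. It is therefore serially uncorrelated, and its variance is $1$, $\sigma_2^2$, or $m$. By Chebyshev's inequality,
\begin{equation}
\text{the sample average of a product of two different shocks is }O_p(T^{-1/2}).\label{eq:products}
\end{equation}

\subsection{Auxiliary lemma}

\begin{lem}
\label{lem:ols}
Impose the assumptions of Proposition \ref{prop:main}, fix $k\geq0$, and let $\sum_t$ run over $t=2,\dots,T-k$. Let $s_t$ be either $x_{t-1}$ or $(x_t,x_{t-1})'$. Let $u_t$ be a linear combination of those entries of $\varepsilon_{t-2},\dots,\varepsilon_{t+k}$ that are not in $s_t$, with non-random coefficients that are constant in $t$ and bounded in $T$. Then the OLS regression of $u_t$ on $(s_t',y_{t-1})$ over this sample has full rank with probability tending to one, and its coefficients $(\hat b',\hat c)$ satisfy
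\[
\sqrt{T}\,\hat b=\frac{1}{\sqrt{T}}\sum_ts_tu_t+o_p(1),\qquad\hat c=O_p(T^{-1}).
\]
\end{lem}

\begin{proof}
Let $\eta_t\equiv(1+\tau)x_t+v_t$, which has variance $\omega^2\equiv(1+\tau)^2+\sigma_2^2>0$. Summing \eqref{eq:dgp} gives
\begin{equation}
y_{t-1}=\sum_{i=1}^{t-3}\eta_i+d_t,\qquad
d_t\equiv\sum_{i=\max\lbrace1,t-2\rbrace}^{t-1}\eta_i+\tau(x_0-x_{t-1})+a_T\sum_{i=1}^{t-1}x_{i-2}.\label{eq:bn}
\end{equation}
The last term has variance at most $\alpha^2$, so $E(d_t^2)$ is bounded uniformly over $2\leq t\leq T$ and $T$.

First we bound the cross products with $y_{t-1}$. If $z_t$ is $x_{t+\ell}$ or $v_{t+\ell}$ for a fixed $\ell\geq-2$, then
\begin{equation}
\frac1T\sum_ty_{t-1}z_t=O_p(1).\label{eq:cross}
\end{equation}
Indeed, the terms $z_t\sum_{i=1}^{t-3}\eta_i$ are martingale differences with variance $O(T)$, so their average has bounded variance, while $E|z_td_t|$ is bounded by the Cauchy-Schwarz inequality.

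Next we bound $r\equiv(T^{-1}\sum_ty_{t-1}^2)^{1/2}$ from below. By the Cauchy-Schwarz inequality, \eqref{eq:bn}, and (i),
\[
\frac{r}{\sqrt{T}}\geq\bigg|\frac{1}{T^{3/2}}\sum_ty_{t-1}\bigg|
=\bigg|\frac{1}{\sqrt{T}}\sum_{i=1}^{T-k-3}\frac{T-k-2-i}{T}\,\eta_i+O_p(T^{-1/2})\bigg|
\dto\big|N(0,\omega^2/3)\big|.
\]
The limit has no atom at zero. Hence $r>0$ with probability tending to one, and
\begin{equation}
1/r=O_p(T^{-1/2}).\label{eq:r}
\end{equation}

Finally, regress $u_t$ on the rescaled vector $q_t\equiv(s_t',y_{t-1}/r)'$. The normal equations are
\[
G\begin{pmatrix}\hat b\\ r\hat c\end{pmatrix}=g,\qquad G\equiv\frac1T\sum_tq_tq_t',\qquad g\equiv\frac1T\sum_tq_tu_t.
\]
The last diagonal entry of $G$ equals 1, and the other diagonal entries tend to 1 in probability by the law of large numbers. All off-diagonal entries of $G$ and all entries of $g$ are $O_p(T^{-1/2})$: use \eqref{eq:cross} and \eqref{eq:r} for those involving $y_{t-1}/r$, and \eqref{eq:products} for the rest. Thus $G=I+o_p(1)$ and $(\hat b',r\hat c)'=g+o_p(T^{-1/2})$. The first block is the claim about $\hat b$. The second gives $r\hat c=O_p(T^{-1/2})$, so $\hat c=O_p(T^{-1})$ by \eqref{eq:r}.
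\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

We establish \eqref{eq:lp}, \eqref{eq:var}, and \eqref{eq:clt} in turn. In applying the lemma, we use that changing the summation limits of $S_\ell$ or $R_\ell$ by a fixed amount changes it by $o_p(1)$.

\paragraph{LP.}
Summing \eqref{eq:dgp} over dates $t,\dots,t+h$ gives
\begin{equation}
y_{t+h}=\theta_{h,T}\,x_t+(\theta_{h+1,T}-1)\,x_{t-1}+y_{t-1}+u_t,\label{eq:iterate}
\end{equation}
where
\[
u_t\equiv v_t+\sum_{\ell=1}^h(\theta_{h-\ell,T}\,x_{t+\ell}+v_{t+\ell})+a_Tx_{t-2}.
\]
The first three terms in \eqref{eq:iterate} are multiples of the LP regressors. So Lemma \ref{lem:ols}, with $k=h$ and $s_t=(x_t,x_{t-1})'$, yields $\sqrt{T}(\hat\beta_h-\theta_{h,T})=T^{-1/2}\sum_tx_tu_t+o_p(1)$. The terms carrying a factor $a_T$ are $o_p(1)$ by \eqref{eq:products}. What remains is \eqref{eq:lp}.

\paragraph{VAR.}
The model can be written as
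\[
w_t=\begin{pmatrix}0&0\\ \tau&1\end{pmatrix}w_{t-1}+\begin{pmatrix}x_t\\ x_t+v_t+a_Tx_{t-2}\end{pmatrix}.
\]
Let $(\hat\rho,\hat\tau)'$ be the first column of $\hat A$. Applying Lemma \ref{lem:ols} to each row, with $k=0$ and $s_t=x_{t-1}$, and again dropping the $a_T$ term by \eqref{eq:products}, we get
\[
\hat A=\begin{pmatrix}\hat\rho&0\\ \hat\tau&1\end{pmatrix}+O_p(T^{-1}),\qquad
\sqrt{T}\hat\rho=S_1+o_p(1),\qquad
\sqrt{T}(\hat\tau-\tau)=S_1+R_1+o_p(1).
\]
The ratio $\hat\kappa$ is the slope of the second VAR residual on the first. By the Frisch-Waugh theorem it equals $\hat\beta_0$, so $\sqrt{T}(\hat\kappa-1)=R_0+o_p(1)$ by \eqref{eq:lp}.

Since $h$ is fixed and $\hat\rho,\hat\tau,\hat\kappa$ are $O_p(1)$, replacing $\hat A$ with the triangular matrix changes $\hat\delta_h$ by $O_p(T^{-1})$. That matrix maps $(p_1,p_2)'$ to $(\hat\rho p_1,\,p_2+\hat\tau p_1)'$. Iterating from $(1,\hat\kappa)'$ gives
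\[
\hat\delta_h=\hat\kappa+\hat\tau\sum_{j=0}^{h-1}\hat\rho^{\,j}+O_p(T^{-1})
=\hat\kappa+\hat\tau\ind(h\geq1)+\tau\hat\rho\,\ind(h\geq2)+O_p(T^{-1}),
\]
where the second equality holds because $\hat\rho$ and $\hat\tau-\tau$ are $O_p(T^{-1/2})$. Subtracting $\theta_{h,T}$ and scaling, we obtain
\[
\sqrt{T}(\hat\delta_h-\theta_{h,T})=R_0+(S_1+R_1)\ind(h\geq1)+(\tau S_1-\alpha)\ind(h\geq2)+o_p(1),
\]
which is \eqref{eq:var}.

\paragraph{Limit distributions.}
The vector in \eqref{eq:clt} equals $T^{-1/2}\sum_{t=1}^T\xi_t$, where
\[
\xi_t\equiv(x_tv_t,\;x_{t-1}\varepsilon_t',\;\dots,\;x_{t-h}\varepsilon_t')'.
\]
This is a martingale difference sequence, and it is stationary and ergodic as a fixed function of finitely many consecutive i.i.d.\ vectors. Its entries have variances $m,1,\sigma_2^2,\dots,1,\sigma_2^2$. Entries with different lags are uncorrelated, since the earliest shock in their product has mean zero and is independent of the other factors. The two entries with a common lag $\ell\geq1$ have covariance $E(x_{t-\ell}^2)E(x_tv_t)=0$. So (ii) gives \eqref{eq:clt}.

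By \eqref{eq:lp}--\eqref{eq:clt} and Slutsky's theorem, both estimators are asymptotically normal with the stated means. The LP variance is
\[
m+\sum_{\ell=1}^h(\theta_{h-\ell}^2+\sigma_2^2)=\lbrace1+(h-1)(1+\tau)^2\rbrace\ind(h\geq1)+h\sigma_2^2+m.
\]
The VAR variance is the same for $h\leq1$. For $h\geq2$ only the term $\ell=1$ of the sum remains, giving $m+(1+\tau)^2+\sigma_2^2$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Beveridge and Nelson(1981)]{Beveridge1981}
Beveridge, S., and C.~R. Nelson (1981). A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the `business cycle'. \emph{Journal of Monetary Economics} 7, 151--174.

\bibitem[Billingsley(1961)]{Billingsley1961}
Billingsley, P. (1961). The Lindeberg-L\'{e}vy theorem for martingales. \emph{Proceedings of the American Mathematical Society} 12, 788--792.

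\bibitem[Billingsley(1995)]{Billingsley1995}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd edition. Wiley.

\bibitem[Guo et~al.(2026)Guo, Wang, and Xu]{Guo2026}
Guo, J., E.~Wang, and K.-L. Xu (2026). Intentionally overidentifying local projections. arXiv:2610.13269.

\bibitem[Hamilton(1994)]{Hamilton1994}
Hamilton, J.~D. (1994). \emph{Time Series Analysis}. Princeton University Press.

\bibitem[Jord\`{a}(2005)]{Jorda2005}
Jord\`{a}, \`{O}. (2005). Estimation and inference of impulse responses by local projections. \emph{American Economic Review} 95, 161--182.

\bibitem[Lai and Wei(1982)]{Lai1982}
Lai, T.~L., and C.~Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics} 10, 154--166.

\bibitem[Li et~al.(2024)Li, Plagborg-M{\o}ller, and Wolf]{Li2024}
Li, D., M.~Plagborg-M{\o}ller, and C.~K. Wolf (2024). Local projections vs.\ VARs: Lessons from thousands of DGPs. \emph{Journal of Econometrics} 244, 105722. arXiv:2104.00655.

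\bibitem[Montiel~Olea and Plagborg-M{\o}ller(2021)]{MontielOlea2021}
Montiel~Olea, J.~L., and M.~Plagborg-M{\o}ller (2021). Local projection inference is simpler and more robust than you think. \emph{Econometrica} 89, 1789--1823. arXiv:2007.13888.

\bibitem[Montiel~Olea et~al.(2024)Montiel~Olea, Plagborg-M{\o}ller, Qian, and Wolf]{MontielOlea2024}
Montiel~Olea, J.~L., M.~Plagborg-M{\o}ller, E.~Qian, and C.~K. Wolf (2024). Double robustness of local projections and some unpleasant VARithmetic. arXiv:2405.09509.

\bibitem[Schorfheide(2005)]{Schorfheide2005}
Schorfheide, F. (2005). VAR forecasting under misspecification. \emph{Journal of Econometrics} 128, 99--136.

\bibitem[Sims(1980)]{Sims1980}
Sims, C.~A. (1980). Macroeconomics and reality. \emph{Econometrica} 48, 1--48.

\bibitem[Sims et~al.(1990)Sims, Stock, and Watson]{Sims1990}
Sims, C.~A., J.~H. Stock, and M.~W. Watson (1990). Inference in linear time series models with some unit roots. \emph{Econometrica} 58, 113--144.

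\end{thebibliography}

\end{document}
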